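\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Lossless Source Coding with a Remote Secret:\\
The Minimum Leakage Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite memoryless source is compressed so that a decoder with side information can recover it losslessly. An eavesdropper with different side information sees the description and tries to learn a correlated secret, which the encoder does not observe. This is the lossless case of the privacy-constrained remote source coding problem of Kittichokechai and Caire. When the secret is the source itself, the minimum leakage rate has a known single-letter formula. We prove that for a remote secret no algorithm can approximate it to a prescribed accuracy from a rational joint distribution. This holds even if the secret is binary and the decoder's side information is a function of the source. The other alphabets are finite, but their sizes are not fixed. Consequently, the rate-leakage region has no single-letter or finite-letter characterization with computable cardinality bounds. The proof is a reduction from the sofic value of subgroup tests, whose uncomputability is due to Bowen, Chapman, Lubotzky and Vidick.
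\end{abstract}

\section{Introduction}
Stored and shared data usually carry information about attributes that their owner wants to keep private. Often the party that compresses the data cannot even observe those attributes. A system designer would like to know how little a useful description of the data can reveal about them.

Following Yamamoto \cite{Yam} and Sankar et al.\ \cite{SRP}, Kittichokechai and Caire \cite{KC} posed this question as a remote source coding problem with separate side information at a decoder and an eavesdropper. Their inner and outer bounds do not meet in general. They also singled out lossless reconstruction, for which they gave an inner bound \cite[Corollary~3]{KC}. This case looks like the easy end of the problem. There is no distortion measure to design, the optimal rate is the Slepian--Wolf rate, and only one number, the minimum leakage, remains to be found.

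In this work we show that this number cannot be computed. The difficulty comes from the way the decoder's side information acts as a key. An encoder can enlarge the key by announcing that certain source letters agree in certain components. We construct sources for which the privacy constraint forces every nearly optimal announcement to describe, approximately, a family of permutations of the positions in the block. The quality of the code then measures how well these permutations satisfy prescribed local conditions. The best possible value is uncomputable by the work of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}. Apart from their theorem, stated in Section~\ref{sec:hard}, we use only standard tools.

The closest earlier results concern lossless coding in which the source itself is protected. That problem was solved by Prabhakaran and Ramchandran \cite{PR} and extended in \cite{GEP,VP}. Asoodeh et al.\ \cite{AAL} studied lossless coding with a separate private source and obtained bounds that are tight in special cases. Undecidability is known for network coding and conditional information inequalities \cite{Li,KY}, and recent preprints establish the uncomputability of quantum capacity \cite{Quantum} and of Gaussian network capacity \cite{Gauss}. Our model is classical and discrete, with one encoder, one decoder and one eavesdropper. Three ingredients of the proof are adapted from elsewhere. Inequality \eqref{eq:basic} is an entropy version of the inequality behind the continuous greedy method for submodular functions \cite{CCPV}. The Fourier argument in Appendix~\ref{app:conv} is in the spirit of Friedgut, Kalai and Naor \cite{FKN}. The encoding of group relations by triangles is the von Staudt and Dowling device used in \cite{KY}.

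\textit{Notation}: Logarithms are in base two, $[m]=\{1,\dots,m\}$, and $a^{\pm}=\max\{\pm a,0\}$. The binary entropy function is $h$, and $\phi(x)=1-h(\frac{1+x}{2})$. A fair sign is a uniform variable on $\{-1,1\}$. All auxiliary variables have finite alphabets. We use the covering lemma and the Slepian--Wolf theorem as in \cite{EK}.

\section{Lossless Coding with a Remote Secret}

\subsection{Problem Formulation}
Let $(X^n,S^n,Y^n,Z^n)$ be i.i.d.\ with law $P$ on finite alphabets. The encoder observes the data $X^n$, the decoder observes $Y^n$, and the eavesdropper observes $Z^n$. The secret is $S^n$. In the notation of \cite{KC}, $Y_p=X$ and $Y_s=S$.

\begin{definition}
A pair $(R,L)$ is \emph{achievable} if, for every $\delta>0$ and all large $n$, there are a description $W\in\mathcal W$ that is a function of $X^n$ and an estimate $\hat X^n$ that is a function of $(W,Y^n)$ such that
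\[
\tfrac1n\log|\mathcal W|\le R+\delta,\qquad
\Pr(\hat X^n\ne X^n)\le\delta,\qquad
\tfrac1n I(S^n;W,Z^n)\le L+\delta .
\]
The \emph{minimum leakage} $L^*(P)$ is the infimum of $L$ over achievable pairs.\hfill$\lozenge$
\end{definition}

A source is \emph{rational} if all its probabilities are rational. Let $\mathcal C$ be the class of sources in which $S$ is binary and $Y$ is a function of $X$.

\subsection{Results}
\begin{theorem}[Uncomputability]\label{thm:main}
There is no algorithm that, given a rational source $P\in\mathcal C$ and a rational $\delta>0$, outputs a number within $\delta$ of $L^*(P)$.
\end{theorem}
\begin{IEEEproof}
The reduction is given in Section~\ref{sec:hard}, and its parts are proved in the appendices.
\end{IEEEproof}

The proof starts from a multi-letter formula. For $U$ satisfying the Markov chain $U-X^n-(S^n,Y^n,Z^n)$, let
\[
k(U)=\tfrac1n\big[I(X^n;Y^n|U)-I(X^n;Z^n|U)\big],\qquad
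e(U)=\tfrac1n I(X^n;S^n|U,Z^n).
\]
If $U$ is announced in public, $k(U)$ may be read as the rate of key available, and $e(U)$ as the amount of secret information that is left to protect.

\begin{lemma}\label{lem:multi}
The achievable pairs are those with $R\ge H(X|Y)$ and $L\ge L^*(P)$, and
\begin{equation}\label{eq:multi}
L^*(P)=I(S;X,Z)-\sup_{n,U}\min\{k(U),e(U)\}.
\end{equation}
The same holds if the encoder may be stochastic, or if only the symbol error rate must vanish.
\end{lemma}
\begin{IEEEproof}
The proof uses layered binning, as in \cite{PR,VP,KC}, and is given in Appendix~\ref{app:multi}.
\end{IEEEproof}

\begin{corollary}
Fix any $c>0$. No algorithm approximates $L^*(P)$ within $c$ bits for all rational sources $P$, where now the secret may have any finite alphabet.
\end{corollary}
\begin{IEEEproof}
Grouping letters gives $L^*(P^{\otimes r})=rL^*(P)$. Such an algorithm would therefore yield $L^*(P)$ within $c/r$ for every $r$.
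\end{IEEEproof}

By an \emph{effective finite-letter characterization} we mean a formula
\begin{equation}\label{eq:formula}
L^*(P)=\min\{F_0(\tilde P):F_1(\tilde P)\le0,\dots,F_l(\tilde P)\le0\},
\end{equation}
where $\tilde P$ ranges over the joint laws of $r$ i.i.d.\ source letters and finitely many auxiliary variables. Each $F_j$ is a maximum of finitely many rational linear combinations of entropies. The number $r$, the functions $F_j$ and the auxiliary alphabet sizes must be computable from $P$. Markov conditions can be written in this form.

\begin{corollary}
No algorithm produces, for every rational $P\in\mathcal C$, a sequence of lower bounds whose supremum is $L^*(P)$. In particular, $L^*$ has no effective finite-letter characterization on $\mathcal C$.
\end{corollary}
\begin{IEEEproof}
Enumerating $n$ and rational channels $P_{U|X^n}$ in \eqref{eq:multi} gives upper bounds that converge to $L^*(P)$. Converging lower bounds would thus contradict Theorem~\ref{thm:main}. A formula \eqref{eq:formula} would supply them. Cover the polytope of laws by small boxes, discard those on which the modulus of continuity of entropy shows that a constraint fails, and bound $F_0$ from below on the others. By compactness these bounds converge to the minimum as the boxes shrink.
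\end{IEEEproof}

\begin{remark}
The two side informations play different roles. If $Z$ is a function of $X$, then $U=Z$ attains both of the bounds $k(U)\le I(X;Y|Z)$ and $e(U)\le I(X;S|Z)$, so \eqref{eq:multi} becomes a single-letter formula. Theorem~\ref{thm:main} shows that the corresponding assumption on $Y$ does not help.\hfill$\lozenge$
\end{remark}

\begin{remark}
The alphabets of $X$, $Y$ and $Z$ grow in our reduction, and we make no claim for fixed alphabet sizes. Nor do we exclude formulas without cardinality bounds, such as the one given for broadcast channels in \cite{BC}.\hfill$\lozenge$
\end{remark}

\subsection{Pairing Example}
The next lemma lets the encoder impose any dependence among letters that preserves their marginals. For a law on $\mathcal X^r$, define $k$ and $e$ as above, with constant $U$, by passing the letters through the channel $P_{SYZ|X}$.

\begin{lemma}\label{lem:block}
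If every letter of a law on $\mathcal X^r$ has marginal $P_X$, then its pair $(k,e)$ is a limit of pairs $(k(U),e(U))$ of the i.i.d.\ source.
\end{lemma}
\begin{IEEEproof}
Let $\tilde X^n$ consist of $n/r$ independent blocks with the given law. Rearrange an independent i.i.d.\ $P_X$ sequence into a sequence $\bar X^n$ that agrees with $\tilde X^n$ in as many places as possible. Both types converge to $P_X$, so the expected number of disagreements is $o(n)$. Let $U$ be an independent uniform permutation, and let $X^n$ be $\bar X^n$ permuted by $U$. Then $X^n$ is i.i.d.\ $P_X$. For any memoryless channel, the output entropy given $U$ equals the output entropy for the input $\bar X^n$. By coupling and Fano's inequality, this is within $o(n)$ of the output entropy for $\tilde X^n$. The output entropy given the input depends only on the marginals.
\end{IEEEproof}

As an example, let $X=(T,B)$, where $T$ is a fair bit and $B$ consists of $N$ fair bits. The decoder sees $T$, and sees $B$ when $T=1$. The eavesdropper sees $B$ with probability $1/2$, and sees an independent flag $Q\sim\mathrm{Bernoulli}(\varepsilon)$. The secret is $S=TQ$. A constant $U$ gives $(k,e)=(1,\varepsilon)$. Pairing letters with equal $B$ and opposite $T$ gives
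\[
(k,e)=\big(\tfrac12+\tfrac N8,\ \varepsilon-\tfrac{\varepsilon^2}{2}\big).
\]
The decoder sees each pair exactly once, whereas the eavesdropper wastes observations on repetitions. The loss in $e$ is of second order because the two secrets in a pair are rarely both active. The construction below makes groupings of this kind the only nearly optimal choice.

\section{Wirings and a Hard Family of Sources}\label{sec:hard}
It is convenient to work with the weighted sum
\[
\Lambda_\kappa(P)=\sup_{n,U}\,[\,k(U)+\kappa e(U)\,].
\]

\begin{lemma}\label{lem:lag}
Suppose that the algorithm excluded by Theorem~\ref{thm:main} exists. Then $\Lambda_\kappa(P)$ can be approximated to any accuracy, given a rational $\kappa>0$ and a source $P\in\mathcal C$ with rational $P_X$ and computable $P_{SZ|X}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:multi}.
\end{IEEEproof}

\subsection{Subgroup Tests and Wirings}
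A \emph{subgroup test} consists of a finite set $\mathcal K$ of nonidentity elements of a finitely generated free group and a rational-valued map $\psi:\{0,1\}^{\mathcal K}\to[0,1]$. Its \emph{sofic value} is
\[
\sup_{m,\sigma}\ \frac1m\sum_{i\in[m]}\psi\big((\one\{\sigma(u)i=i\})_{u\in\mathcal K}\big),
\]
where $\sigma$ ranges over actions of the free group on $[m]$. In \cite{BCLV}, $\psi$ is presented as an average of Boolean challenges.

\begin{theorem}[Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}]\label{thm:bclv}
There is no algorithm that, given a subgroup test and a rational $\delta>0$, outputs a number within $\delta$ of its sofic value.
\end{theorem}

We recast this in a form suited to source coding.

\begin{definition}
A \emph{template} consists of the following data.
\begin{itemize}
\item A finite set $\cP$ of \emph{ports}, each lying in one of the \emph{layers} $0,1,2$.
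\item A partition of $\cP$ into $b$ \emph{bundles}, each made of two or three ports in distinct layers.
\item Rational coefficients $c_J$, indexed by sets $J$ of at least two ports in a common layer.
\end{itemize}
For a size $m$, the \emph{terminals} are the pairs $(i,p)\in[m]\times\cP$. A \emph{site} is the set of terminals with a given $i$ and a given layer. A \emph{wiring} is a partition of the terminals into \emph{cells}, each made of exactly one terminal for each port of some bundle. Let $\chi_J(i)$ be the number of sites that meet the cell of $(i,p)$ for every $p\in J$, and let $\chi_J\in[1,3]$ be its average over $i$. The \emph{value} of the template is
\[
\val=\sup\sum_Jc_J\chi_J,
\]
where the supremum is over all wirings of all sizes.\hfill$\lozenge$
\end{definition}

\begin{lemma}\label{lem:wiring}
No algorithm approximates the value of a given template to a given accuracy.
\end{lemma}
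\begin{IEEEproof}
See Appendix~\ref{app:wiring}.
\end{IEEEproof}

\subsection{Construction of the Source}
Fix a template. Choose rational \emph{weights} $y_p>1/4$ such that
\begin{equation}\label{eq:weights}
\text{a multiset of ports has total weight $1$ if and only if it is a bundle.}
\end{equation}
Such weights exist and can be found by search. Indeed, on the affine space where each bundle has weight $1$, any other multiset of at most three ports has weight $1$ only on a proper affine subspace. Note that $\sum_py_p=b$. Put $w=\frac14\prod_py_p$.

Let $1/\zeta$ be a large integer, and set
\[
\eta=\zeta^3,\qquad z=\zeta^4,\qquad N=z^{-3},\qquad \varepsilon=z^{27},\qquad \kappa=N/\varepsilon .
\]
From now on, the constants in $O(\cdot)$, and the threshold below which $\zeta$ counts as small, depend only on the template and its weights. They arise from explicit estimates and are computable from these data. The source $P_\zeta$ is defined as follows.

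\emph{Data.} $X=(T,B)$ consists of independent \emph{selectors} $T_p\sim\mathrm{Bernoulli}(y_p)$, $p\in\cP$, and independent fair signs $B_{j,p}$, $j\in[N]$, $p\in\cP$. Thus the signs of one letter form $N$ sites in each layer.

\emph{Decoder.} $Y$ consists of $T$ and all $B_{j,p}$ with $T_p=1$.

\emph{Probes.} A probe of rate $\lambda$ reveals a specified function of $B$ with probability $1-\exp(-\lambda)$, and gives an erasure otherwise. There are the following independent probes for each $j\in[N]$:
\begin{itemize}
\item a \emph{sign probe} of $B_{j,p}$ with rate $z(y_p-w)$, for each $p$;
\item a \emph{site probe} of all signs of a site with rate $zw$, for each layer;
\item a \emph{parity probe} of $\prod_{p\in J}B_{j,p}$ with rate $\eta zc_J^+$, for each $J$.
\end{itemize}
Sign and site probes are called \emph{main probes}. Together they cover $B_{j,p}$ at rate $zy_p$.

\emph{Secret.} An independent \emph{query} $Q$ decides what $S$ is:
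\[
\begin{array}{lll}
\text{query}&\text{probability}&\text{secret}\\[2pt]\hline
\text{selector query }\tau\in\{0,1\}^{\cP}&\varepsilon z^{-12}&2\cdot\one\{T=\tau\}-1\\
\text{parity query }(j,J)&\varepsilon\eta zc_J^-/N&\prod_{p\in J}B_{j,p}\\
\text{noisy query }(j,p)&\varepsilon\zeta^2zy_p/(N\phi(z))&B_{j,p}\text{ times an independent sign of mean }z.
\end{array}
\]
These probabilities add up to $O(\varepsilon z^{-12})$. With the remaining probability the query is idle and $S=1$.

\emph{Eavesdropper.} $Z$ consists of the probe outputs and $Q$. On a selector query it also contains all of $B$.

Clearly $P_\zeta\in\mathcal C$. We have $k(U)+\kappa e(U)=H(Y)+\kappa[H(S|Q)-H(S|X,Z)]-N\cost(U)$, where
\begin{equation}\label{eq:cost}
\cost(U)=\frac1{nN}\Big\{I(U;Y^n)+I(X^n;Z^n|U)+\kappa\big[nH(S|Q)-H(S^n|U,Z^n)\big]\Big\}.
\end{equation}

\begin{theorem}\label{thm:gadget}
Let $c_0=b(z-z^2/2)+\eta z\sum_Jc_J^++b\zeta^2z^2$. For small $\zeta$,
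\[
\inf_{n,U}\cost(U)=c_0-w\eta z^2\big(\val+O(\zeta^{1/16})\big).
\]
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:ach} turns a wiring into an auxiliary variable. Appendix~\ref{app:conv} extracts a wiring from an arbitrary auxiliary variable of low cost, with errors that do not depend on $n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Suppose that the algorithm exists. By Lemma~\ref{lem:lag} we can approximate $\Lambda_\kappa(P_\zeta)$, and hence $\inf\cost$, to any accuracy. By Theorem~\ref{thm:gadget}, a small enough $\zeta$ then gives $\val$ to any prescribed accuracy. This contradicts Lemma~\ref{lem:wiring}.
\end{IEEEproof}

\appendices
\section{Proofs of Lemmas \ref{lem:multi} and \ref{lem:lag}}\label{app:multi}
\emph{Converse for Lemma~\ref{lem:multi}}: In each version of the problem, Fano's inequality gives $H(X^n|W,Y^n)=o(n)$. Hence $R\ge H(X|Y)$, and
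\[
n\,e(W)\le H(X^n|W,Z^n)=n\,k(W)+H(X^n|W,Y^n)=n\,k(W)+o(n).
\]
The leakage bound follows because $I(S^n;W,Z^n)=nI(S;X,Z)-n\,e(W)$.

\emph{Achievability for Lemma~\ref{lem:multi}}: By grouping letters we may take $n=1$. Leftover letters are sent uncoded at negligible cost. Write $A=(S,Z)$, $k=k(U)$ and $e=e(U)$.

Suppose first that $U$ is a function of $X$. Over $m$ letters, send a random bin index $W_1$ of $U^m$ at rate $H(U|Y)+\delta$, and a random bin index $W_2$ of $X^m$ at rate $R_2=H(X|U,Y)+\delta$. The total rate is $H(X|Y)+2\delta$. Draw a further bin index $W_3$ of $X^m$, which is not sent, at rate $R_3=[H(X|U,A)-R_2]^++\delta$. By the Slepian--Wolf theorem, some choice of bins allows $X^m$ to be recovered both from $(W_1,W_2,Y^m)$ and from $(W_2,W_3,U^m,A^m)$, with vanishing error probability. The second property gives
\[
H(W_2|U^m,A^m)\ge m[H(X|U,A)-R_3]-o(m).
\]
Since $H(X|U,Y)-H(X|U,A)=e-k$, we get $I(W_2;A^m|U^m)\le m([e-k]^++2\delta)+o(m)$. Therefore
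\begin{align*}
I(S^m;W_1,W_2,Z^m)&\le I(S^m;U^m,Z^m)+I(W_2;A^m|U^m)\\
&\le m\big[I(S;X,Z)-\min\{k,e\}+2\delta\big]+o(m).
\end{align*}

For general $U$, the covering lemma gives a codeword $\hat U$ that is a function of $X^m$, has $H(\hat U)\le mI(U;X)+o(m)$, and is such that the average law of $(\hat U_i,X_i)$ tends to $P_{UX}$. For $F\in\{Y,Z,A\}$, memorylessness and convexity give
\[
I(\hat U;F^m)\ge mI(U;F)-o(m),\qquad I(\hat U;X^m|F^m)\ge mI(U;X|F)-o(m).
\]
The left sides add up to $H(\hat U)$, so both bounds are tight up to $o(m)$. Thus $(k(\hat U),e(\hat U))\to(k,e)$, and the first case applies to $\hat U$.

\emph{Proof of Lemma~\ref{lem:lag}}: Changing each row of $P_{SZ|X}$ by at most $\delta\le1/2$ in total variation changes every normalized output entropy in $k$ and $e$ by at most $h(\delta)+\delta\log(2|\mathcal Z|)$. This follows from coupling and Fano's inequality, uniformly in $n$ and $U$. So we may assume that $P$ is rational.

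Let $\omega=1/(2|\mathcal X|)$ and $0\le\beta\le1-\omega$. Define $P^\beta\in\mathcal C$ by means of a random state that is included in each of $X$, $Y$ and $Z$:
\begin{itemize}
\item with probability $\omega$, the letter is drawn from $P$;
\item with probability $\beta$, $X=S$ is a fair bit, and $Y,Z$ contain only the state;
\item with probability $1-\omega-\beta$, $X=Y$ is a fair bit, $S$ is constant, and $Z$ contains only the state.
\end{itemize}
Let $\Phi(\beta)=\sup\min\{k,e\}$ for this source. By Lemma~\ref{lem:multi} and the hypothesis, it is computable for rational $\beta$.

Adding the state sequence to $U$ changes neither $k$ nor $e$. Given that sequence, the letters of the first kind are i.i.d.\ $P$. Each letter of the second kind adds at most one bit to $ne$, and each letter of the third kind adds at most one bit to $nk$. Hence
\begin{equation}\label{eq:dilute}
(1+\kappa)\Phi(\beta)-(1-\omega-\beta)-\kappa\beta\le\omega\Lambda_\kappa(P).
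\end{equation}
Conversely, take an auxiliary variable for $P$ with pair $(k,e)$, and apply it to successive groups of letters of the first kind. This gives
\[
\Phi(\beta)\ge\min\{\omega k+1-\omega-\beta,\ \omega e+\beta\}.
\]
Since $|k-e|\le2\log|\mathcal X|$, the two terms are equal at some $\beta_0\in[0,1-\omega]$. The left side of \eqref{eq:dilute} is then at least $\omega(k+\kappa e)-2(1+\kappa)|\beta-\beta_0|$. Maximizing it over a fine rational grid therefore approximates $\omega\Lambda_\kappa(P)$ with a known error.

\section{Proof of Lemma \ref{lem:wiring}}\label{app:wiring}
Given a subgroup test, let $\mathcal G$ be a ball of radius $r\ge1$ in the free group that contains $\mathcal K$. In a wiring, a two-port bundle is a bijection between the sites of two layers. For each $u\in\mathcal G$ introduce three such bundles, giving bijections $\alpha_u$ from layer $0$ to $1$, $\beta_u$ from layer $1$ to $2$, and $\gamma_u$ from layer $0$ to $2$.

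For each pair $u,v\in\mathcal G$ with $uv\in\mathcal G$, introduce a three-port bundle. It gives bijections $\alpha,\beta,\beta\alpha$ between the same pairs of layers. Consider the three normalized Hamming distances
\[
d(\alpha,\alpha_v),\qquad d(\beta,\beta_u),\qquad d(\beta\alpha,\gamma_{uv}).
\]
Each equals $2-\chi_J$, where $J$ consists of the ports of the two bundles in the starting layer. Let $D$ be the sum of these distances over all pairs $u,v$. Also let
\[
\Psi=\frac1m\sum_i\psi\big((\one\{\alpha_ui=\alpha_1i\})_{u\in\mathcal K}\big).
\]
Expand $\psi$ as a multilinear polynomial. The average of each nonconstant monomial is $\chi_J-1$, where $J$ consists of the layer-$0$ ports of $\alpha_1$ and of the $\alpha_u$ in the monomial. We can therefore choose the $c_J$ so that $\sum c_J\chi_J$ equals $\Psi-8r|\mathcal K|D$ plus a known constant. We claim that the supremum of $\Psi-8r|\mathcal K|D$ is the sofic value.

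An action $\sigma$ gives a wiring with $\alpha_u=\beta_u=\gamma_u=\sigma(u)$ and $D=0$. Conversely, given a wiring, renumber layers $1$ and $2$ so that $\alpha_1$ and $\beta_1$ are the identity. We have $d(\gamma_{uv},\beta_u\alpha_v)\le D$. Taking $u=1$ or $v=1$ shows that $\alpha_u$ and $\beta_u$ are both within $D$ of $\gamma_u$. Hence $d(\alpha_{uv},\alpha_u\alpha_v)\le4D$.

Let $\sigma$ be the action that agrees with $\alpha$ on the generators. On inverses of generators the two differ by at most $4D$, and induction on the word length gives $d(\alpha_u,\sigma(u))\le8rD$ for $u\in\mathcal G$. So $\sigma$ has value at least $\Psi-8r|\mathcal K|D$. This proves the claim, and Theorem~\ref{thm:bclv} completes the proof.

\section{Proof of Achievability in Theorem \ref{thm:gadget}}\label{app:ach}
Take three copies of a wiring of size $m$, indexed by $\mathbb Z_3$, and $n=3m$ letters $(i,l)\in[m]\times\mathbb Z_3$. The ports of letter $(i,l)$ in layer $a$ are assigned to site $i$ of layer $a$ in copy $l+a$. Independently for each cell, do the following.
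\begin{itemize}
\item Set the selector of exactly one member to $1$, choosing port $p$ with probability $y_p$.
\item For each $j\in[N]$, draw an independent fair sign and give it to all members.
\end{itemize}
The ports of one letter lie in distinct cells, so each letter has marginal $P_X$. By Lemma~\ref{lem:block} it suffices to bound the three terms of \eqref{eq:cost} under this block law, with $I(U;Y^n)$ read as $nH(Y)-H(Y^n)$.

\emph{Decoder term}: The decoder sees each of the $nNb$ independent signs exactly once. So this term contributes at most $H(T)/N=O(z^3)$.

\emph{Eavesdropper term}: Fix $j$, and say that a probe \emph{touches} a cell if it is not erased and involves a sign of that cell. By \eqref{eq:weights}, main probes touch a given cell with probability $1-\exp(-z)$. The cells of $(i,p)$, $p\in J$, are distinct. To touch all of them takes either one site probe that meets them all or at least two probes. Hence
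\begin{equation}\label{eq:touch}
\Pr(\text{main probes touch all these cells})=zw\chi_J(i)+O(z^2).
\end{equation}
On this event the parity is known. Bounding each parity probe by its entropy given the main probes, the second term contributes at most
\[
b(1-\exp(-z))+\eta z\sum_Jc_J^+\big(1-zw\chi_J+O(z^2)\big)+O(\varepsilon z^{-12}).
\]
The last summand accounts for the selector queries.

\emph{Secret term}: We use $H(S^n|Z^n)\ge\sum_iH(S_i|Z^n,(S_l)_{l\ne i})$, where $i,l$ now index letters. A letter shares cells with at most $2|\cP|$ others. The probability that it and one of these neighbors both have nonidle queries is $O(\varepsilon^2z^{-24})$. After multiplication by $\kappa/N=1/\varepsilon$, this event contributes $O(z^3)$. When all the neighbors are idle, there are three cases.
\begin{itemize}
\item A selector query loses no entropy.
\item A noisy query loses at most $\phi(z)$, and only if its cell is touched. This has probability at most $z+O(\eta z)$.
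\item A parity query loses at most one bit, and only if all its cells are touched. On average this has probability at most $zw\chi_J+O(\eta z)$.
\end{itemize}
So the third term contributes at most $b\zeta^2z^2+w\eta z^2\sum_Jc_J^-\chi_J+O(\zeta\eta z^2)$.

Since $z^3=\zeta\eta z^2$, the total is at most $c_0-w\eta z^2\sum_Jc_J\chi_J+O(\zeta\eta z^2)$. The error does not depend on the wiring, so we may take the supremum over wirings.

\section{Proof of the Converse in Theorem \ref{thm:gadget}}\label{app:conv}
Fix $n$ and $U$. We may assume that
\begin{equation}\label{eq:assume}
\cost(U)\le c_0-w\eta z^2\val=c_0+O(\eta z^2).
\end{equation}
Let $M=nN$. Index the signs of $X^n$ by the terminals $t$ for size $M$, and write $y_t$ for the weight of the port of $t$. In this appendix $B$ denotes all these signs, $B^{(i)}$ those of letter $i$, and $\Omega$ the record of all probes in all letters. For random numbers $a_t$, put
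\[
\av{a_t}=\frac1M\sum_ty_t\,E[a_t],\qquad\text{so that }\av1=b .
\]
Call $C$ \emph{admissible} if it is the output of a channel with input $(U,\Omega)$. Let $m_t(C)=E[B_t|U,C]$, and define
\begin{gather*}
\sH(C)=\tfrac1MI(B;C|U),\qquad \sI(C)=\av{\phi(m_t(C))},\qquad \sV(C)=\av{m_t(C)^2},\\
\sD(C)=\frac1M\sum_{\text{sites }\sigma}\Big[\sum_{t\in\sigma}H(B_t|U,C)-H(B_\sigma|U,C)\Big]\ge0 .
\end{gather*}
The coefficients of the series $\phi(x)=\sum_{l\ge1}x^{2l}/(2l(2l-1)\ln2)$ add up to $1$. It follows that
\begin{equation}\label{eq:phi}
\tfrac12x^2\le\phi(x)\le x^2-\tfrac14x^2(1-x^2),\qquad \phi''\ge1,\qquad \phi(zx)\ge(1-z^2)\phi(z)x^2 .
\end{equation}

Let $f=I(U;Y^n)/M$. Let $\iota_J$ be the mutual information between $(U,\Omega)$ and the $J$-parity of a site, averaged over the $M$ sites in the layer of $J$. Bounding $H(S^n|U,Z^n)$ letter by letter gives
\begin{equation}\label{eq:start}
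\cost(U)\ge f+\sH(\Omega)+\eta z\sum_Jc_J^-\iota_J+\zeta^2z(1-z^2)\sV(\Omega)+z^{-12}\pi,
\end{equation}
where $\pi=\frac1n\sum_{i,\tau}I(\one\{T_i=\tau\};U,\Omega,B^{(i)})$ and $T_i$ is the selector vector of letter $i$. All terms are nonnegative and the cost is at most $1$, so $\pi\le z^{12}$.

\subsection{The Consequence of Privacy}
We show that there is $f'=f+O(z^3)$, with $f'\ge f$, such that every admissible $C$ satisfies
\begin{equation}\label{eq:basic}
\sI(C)+4w\sD(C)\le f'+\sH(C).
\end{equation}

For a site $\sigma$ of letter $i=i(\sigma)$, let $B_{\sigma,\tau}$ be the signs of $\sigma$ selected by the pattern $\tau$. The expected number of selected signs in $X^n$ is $Mb$. Since $C$ is independent of $T^n$ given $(U,B)$,
\begin{equation}\label{eq:greedy}
M(b-f)\le H(Y^n|U,T^n)\le M\sH(C)+\sum_\sigma\sum_\tau P_T(\tau)H(B_{\sigma,\tau}|U,C,T_{i(\sigma)}=\tau).
\end{equation}
Let $\Delta_{i,\tau}$ be the total variation distance between the law of $(U,\Omega,B^{(i)})$ and its law given $T_i=\tau$. By Pinsker's inequality, the average of $\Delta_{i,\tau}^2$ is $O(\pi)$. A change of $\Delta$ in total variation changes the conditional entropy of $|\cP|$ signs by $O(\sqrt\Delta)$, whatever the alphabet of the conditioning variable \cite{AF}. So dropping the conditions $T_{i(\sigma)}=\tau$ in \eqref{eq:greedy} changes the sum by $O(M\pi^{1/4})=O(Mz^3)$, uniformly in $C$.

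Now bound $H(B_{\sigma,\tau}|U,C)$ by the sum of the individual entropies, except when $\tau$ selects the whole site. That event has probability at least $4w$. The sum is then at most $M[b-\sI(C)-4w\sD(C)]$, which proves \eqref{eq:basic}.

The expected number of bits revealed by the probes gives $\sH(\Omega)\le bz+O(\eta z)$. A parity is a function of its site, so \eqref{eq:basic} also gives $\iota_J=O(\sI(\Omega)+\sD(\Omega))=O(f'+z)$.

\subsection{Low Cost Forces Near Equality}
Regard each probe as being applied a Poisson number of times. For $0\le\alpha\le z/2$, thinning splits the main probes into two admissible records that are independent given $B$. The record $C_\alpha$ consists of sign probes with rates $\alpha y_t$, and $\bar C_\alpha$ consists of the remaining main probes.

A \emph{schedule} $(F_\theta)_{0\le\theta\le z}$ reveals $C_\alpha$ at constant speed over a time $\alpha$ and $\bar C_\alpha$ at constant speed over a time $z-\alpha$, in either order. At every time, sign $t$ is probed at total speed $y_t$ and each site at speed at most $2w$. In particular $\sH(F_\theta)\le b\theta$. By \eqref{eq:basic}, the gap $g(\theta)=f'+b\theta-\sI(F_\theta)$ satisfies $g(\theta)\ge4w\sD(F_\theta)\ge0$.

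Each probe increases $M\sH$ at a rate equal to its speed times its current conditional entropy. Hence
\begin{equation}\label{eq:ode}
\frac{d}{d\theta}\sH(F_\theta)\ge b-\sI(F_\theta)-2w\sD(F_\theta)\ge b-f'-b\theta+\tfrac12g(\theta).
\end{equation}
In the same way, revealing the parity probes afterwards adds at least $\eta z\sum_Jc_J^+(1-\iota_J)$. Substituting in \eqref{eq:start}, we obtain for every schedule
\begin{equation}\label{eq:master}
\cost(U)-c_0\ge f-zf'+\frac12\int_0^zg-\eta z\sum_Jc_J\iota_J+\zeta^2z\big[(1-z^2)\sV(\Omega)-bz\big].
\end{equation}
Together with \eqref{eq:assume} and $\iota_J=O(f'+z)$, this gives
\begin{equation}\label{eq:small}
f'=O(\zeta^2z^2),\qquad\int_0^zg=O(\zeta^2z^2),\qquad\sV(\Omega)\le bz+O(\zeta z).
\end{equation}
Since $\sI(F_\theta)$ is nonnegative and nondecreasing,
\begin{equation}\label{eq:triangle}
\int_0^zg\ge\frac1{2b}\big([b\theta-\sI(F_\theta)]^+\big)^2\qquad\text{for every }\theta .
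\end{equation}
From \eqref{eq:ode}, \eqref{eq:small} and \eqref{eq:triangle}, every schedule satisfies
\begin{equation}\label{eq:tight}
\sI(F_\theta)\ge b\theta-O(\zeta z),\qquad b\theta-O(z^2)\le\sH(F_\theta)\le b\theta .
\end{equation}

Next we show that estimates from separate records are nearly orthogonal. Let $(C,C')$ be either $(C_\alpha,\bar C_\alpha)$, or two copies of $C_\alpha$ obtained by thinning $C_{2\alpha}$, where $\alpha\le z/4$. By \eqref{eq:tight},
\[
\tfrac1MI(C;C'|U)=\sH(C)+\sH(C')-\sH(C,C')=O(z^2).
\]
Draw $\tilde C$ from the conditional law of $C$ given $(U,C')$. It is admissible, and $\sH(\tilde C)=O(z^2)$ by data processing. So \eqref{eq:basic} and \eqref{eq:phi} give $\sV(\tilde C)=O(z^2)$. Write $m_t(C)=q_t(U,C)$. Then
\[
E[m_t(C')m_t(C)]=E[m_t(C')q_t(U,\tilde C)]=E[B_tq_t(U,\tilde C)]=E[m_t(\tilde C)q_t(U,\tilde C)].
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:orth}
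|\av{m_t(C)m_t(C')}|\le\sqrt{\sV(\tilde C)\sV(C)}=O(z^{3/2})=O(\zeta z).
\end{equation}

The estimate $m_t(\Omega)$ of $B_t$ has mean square error no larger than that of $m_t(C_\alpha)+m_t(\bar C_\alpha)$. By \eqref{eq:orth}, this gives $\sV(C_\alpha)+\sV(\bar C_\alpha)\le\sV(\Omega)+O(\zeta z)$. We also have $\sV\ge\sI$, and \eqref{eq:tight} applies to both records, since either can be revealed first. With \eqref{eq:small} and \eqref{eq:phi}, we conclude that for all $\alpha\le z/2$,
\begin{equation}\label{eq:erasure}
\sV(C_\alpha)=b\alpha+O(\zeta z),\qquad
\av{m_t(C_\alpha)^2(1-m_t(C_\alpha)^2)}=O(\zeta z).
\end{equation}

\subsection{Each Sign Is Learned from a Single Probe}
Put $\delta=\zeta^{1/8}$. By \eqref{eq:erasure} and the mean value theorem, we can fix $\alpha\in[\delta^4z,2\delta^4z]$ with $\frac d{d\alpha}\sV(C_\alpha)\le b+O(\delta^4)$. Note that $\zeta z\le\delta^4\alpha$. Let $C,C'$ be two copies of $C_\alpha$ as above, and let $\cA,\cA'$ be their sets of probed terminals. These sets are independent of each other and of $(U,B)$. Each contains terminal $s$ independently with probability $\rho_s=1-\exp(-\alpha y_s)$. For any set $\cA$ we write $m_t(\cA)=E[B_t|U,B_{\cA}]$.

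Fix $t$ and the values of $U$ and $B$, and consider the following functions of the random set $\cA$:
\[
x(\cA)=B_tm_t(\cA),\qquad G(\cA)=\one\{x(\cA)>1-\delta\}.
\]
Let $\|\cdot\|$ be the $L^2$ norm over $\cA$, and let $x^{(l)}$ be the degree-$l$ part of the orthogonal expansion of $x$ under this product measure. The total influence of $x$ is \cite[Ch.~8]{OD}
\[
\mathrm{Inf}=\sum_s\rho_s(1-\rho_s)\|x(\cA\cup s)-x(\cA\setminus s)\|^2=\sum_ll\,\|x^{(l)}\|^2 .
\]
By orthogonality of martingale increments, the expectation over $(U,B)$ of the squared norm in the first sum is $\partial E[m_t(\cA)^2]/\partial\rho_s$. Since $\rho_s(1-\rho_s)\le\alpha\,d\rho_s/d\alpha$, the choice of $\alpha$ gives
\begin{equation}\label{eq:inf}
\av{\mathrm{Inf}}\le b\alpha+O(\delta^4\alpha).
\end{equation}
Moreover, $\av{\|x\|^2}=b\alpha+O(\delta^4\alpha)$ by \eqref{eq:erasure}, and $\av{\|x^{(0)}\|^2}=\av{m_t(C)m_t(C')}=O(\delta^4\alpha)$ by \eqref{eq:orth}. Therefore
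\[
\av{\|x-x^{(1)}\|^2}\le\av{2\|x^{(0)}\|^2+\mathrm{Inf}-\|x\|^2}=O(\delta^4\alpha).
\]
Given $|m_t(C)|=a$, the variable $x$ equals $\pm a$ with probabilities $(1\pm a)/2$. So the conditional mean of $(x-G)^2$ is $a^2$ if $a\le1-\delta$, and $(1-a)/2$ otherwise. In both cases it is at most $a^2(1-a^2)/\delta$. By \eqref{eq:erasure}, $\av{\|x-G\|^2}=O(\delta^3\alpha)$.

Let $\mu=\|G\|^2$, which is also the mean of $G$, and let $v=\|G^{(1)}\|^2$. Then $\mu^2\le\mu-v\le\|G-x^{(1)}\|^2$. The estimates above give
\begin{equation}\label{eq:mu}
\av\mu=b\alpha+O(\delta\alpha),\qquad\av{\mu^2}\le\av{\mu-v}=O(\delta^3\alpha).
\end{equation}

Write $G^{(1)}=\sum_sa_s(\one\{s\in\cA\}-\rho_s)$, where $a_s=E_{\cA}[G(\cA\cup s)-G(\cA\setminus s)]\in[-1,1]$. Since $G\in\{0,1\}$, we have $4GG^{(1)}\le3G+(G^{(1)})^4$. Taking the expectation over $\cA$ gives
\[
4v\le3\mu+\sum_s\rho_s(1-\rho_s)a_s^4+3v^2,
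\qquad\text{and hence}\qquad
\sum_s\rho_s(1-\rho_s)a_s^2(1-a_s^2)\le6(\mu-v).
\]
Let $\mathcal D=\{s:a_s\ge1-\delta\}$ and $\lambda=\sum_{s\in\mathcal D}\rho_s$. Then
\begin{equation}\label{eq:lambda}
v-6(\mu-v)/\delta\le\lambda\le2\mu .
\end{equation}
The upper bound follows from $v\le\mu$. For the lower bound, if $\mu<1/2$ then $a_s\ge-\mu/(1-\rho_s)>-(1-\delta)$, so $1-a_s^2\ge\delta$ for $s\notin\mathcal D$. If $\mu\ge1/2$, then $\mu-v\ge1/4$ and the left side is negative.

Say that $s$ \emph{triggers} $t$ if $|m_t(\cA)|\le\delta$ and $|m_t(\cA\cup s)|>1-\delta$. We allow $s=t$. This event is determined by $(U,C,B_s)$. Let $\nu_t$ be the number of $s\in\cA'$ that trigger $t$. Each trigger moves $x$ by at least $1-2\delta$, so \eqref{eq:inf} gives $\av{\nu_t}\le b\alpha+O(\delta\alpha)$.

For a bound in the other direction, condition on $(U,B)$. The set $\cA'$ meets $\mathcal D$ with probability between $\lambda-\lambda^2/2$ and $\min\{\lambda,1\}$. For the first $s$ in the intersection, $G(\cA\cup s)=1$ with probability at least $1-\delta$. Also, $|x(\cA)|>\delta$ has probability at most $\mu+\|x-G\|^2/\delta^2$. Hence
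\[
\Pr(\nu_t\ge1|U,B)\ge(1-\delta)(\lambda-\lambda^2/2)-\lambda\mu-\|x-G\|^2/\delta^2 .
\]
By \eqref{eq:mu} and \eqref{eq:lambda}, $\av{\one\{\nu_t\ge1\}}\ge b\alpha-O(\delta\alpha)$. Comparing the two bounds, we get
\begin{equation}\label{eq:trigger}
\av{\nu_t}=b\alpha+O(\delta\alpha),\qquad\av{\nu_t\one\{\nu_t\ge2\}}=O(\delta\alpha).
\end{equation}

\subsection{Extracting the Wiring}
Let $\cB$ be any set of terminals determined by $(U,C)$, and let $\beta=\av{\one\{t\in\cB\}}$ be its density. Let $C_{\cB}$ consist of $\cA'$ and the signs in $\cA'\cap\cB$. Then $(C,C_{\cB})$ is admissible and $\sH(C,C_{\cB})\le b\alpha+\beta\alpha$. By \eqref{eq:basic} and \eqref{eq:tight},
\begin{equation}\label{eq:inc}
\sI(C,C_{\cB})-\sI(C)\le\beta\alpha+O(\delta^4\alpha).
\end{equation}

Given $(U,C)$, call $t$ \emph{biased} if $|m_t(C)|>\delta$. The biased terminals have density $O(\alpha/\delta^2)=O(\delta)$. Define the pseudometric
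\[
d(s,t)=\min_\pm\Pr(B_s\ne\pm B_t|U,C)=\tfrac12\big(1-|E[B_sB_t|U,C]|\big).
\]
A \emph{heavy cluster} is a set of unbiased terminals with diameter at most $8\delta$ and total weight in $(1,2]$. Its weight is at least $1+\gamma$, where $1/\gamma$ is a common denominator of the weights. Choose a maximal disjoint family of heavy clusters, and apply \eqref{eq:inc} to its union. By Fano's inequality, the entropy of each sign in a cluster drops on average by at least
\[
\big(1-\exp(-\alpha(1+\gamma))\big)\big(1-\delta^2-h(8\delta)\big)\ge\alpha(1+\gamma/2).
\]
So the union has density $O(\delta^4)$.

From now on let $\cB$ consist of this union and the biased terminals, and call the other terminals \emph{good}. Then $\cB$ has density $O(\delta)$. By maximality,
\begin{equation}\label{eq:light}
\text{every set of good terminals with diameter at most $8\delta$ has weight at most $1$.}
\end{equation}

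Few triggers lie in $\cB$. To see this, let $\nu_t'$ count the triggers of $t$ in $\cA'\cap\cB$, and let $\ell_t$ be the sum of $\operatorname{sign}m_t(\cA\cup s)$ over these triggers. Conditioning on $(U,C,B_s)$ for each $s$ gives $E[B_t\ell_t]\ge(1-\delta)E[\nu'_t]$. The variable $\hat\ell_t=\ell_t\one\{\nu_t'=1\}$ is a function of $(U,C,C_{\cB})$, and it vanishes when $t$ is biased. With $\Delta_t=m_t(C,C_{\cB})-m_t(C)$, \eqref{eq:trigger} gives $\av{\Delta_t\hat\ell_t}\ge\av{\nu_t'}-O(\delta\alpha)$. Thus
\[
\av{\Delta_t^2}\ge\av{2\Delta_t\hat\ell_t-\hat\ell_t^2}\ge\av{\nu_t'}-O(\delta\alpha).
\]
Since $\phi''\ge1$, the left side of \eqref{eq:inc} is at least $\frac12\av{\Delta_t^2}$. Hence $\av{\nu_t'}=O(\delta\alpha)$.

For any terminal $t$, let $\cN(t)$ be the set of good terminals within distance $2\delta$ of $t$. Its weight $y(\cN(t))$ is at most $1$ by \eqref{eq:light}. Bayes' rule reads
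\[
m_t(\cA\cup s)=\frac{m_t(C)+B_sE[B_sB_t|U,C]}{1+B_sm_s(C)} .
\]
If a good $s$ triggers $t$, it follows that $|E[B_sB_t|U,C]|\ge(1-\delta)^2-\delta$, so $s\in\cN(t)$. As $\cA'$ is independent of $(U,C)$,
\[
\alpha\av{y(\cN(t))}\ge\av{\nu_t-\nu_t'}\ge b\alpha-O(\delta\alpha).
\]
A weight below $1$ is at most $1-\gamma$. So, in expectation, all but an $O(\delta)$ fraction of the terminals are good and have $y(\cN(t))=1$.

For such a terminal $t$, the ports of $\cN(t)$ form a bundle by \eqref{eq:weights}. By \eqref{eq:light}, $\cN(t)$ already contains every good terminal within $4\delta$ of $t$. If two such sets $\cN(t)$ and $\cN(t')$ intersect, then $d(t,t')\le4\delta$, so $t'\in\cN(t)$ and $d(t,t')\le2\delta$. It follows that $\cN(t')\subseteq\cN(t)$, and the two sets are equal.

We have found disjoint cells of diameter at most $4\delta$, which we call \emph{genuine}. Within each bundle, every port has the same number of uncovered terminals. So the genuine cells can be completed to a wiring of size $M$, determined by $(U,C)$. Below, $\chi_J$ refers to this wiring.

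\subsection{Evaluating the Parities}
Let $\bar C$ be the record of the main probes outside $C$. Its erasure pattern is independent of $(U,B,C)$, and it covers sign $t$ at rate $(z-\alpha)y_t$. Let $\xi_t$ be the indicator that $t$ lies in a genuine cell and that $\bar C$ reveals a sign of that cell. A cell has weight $1$ and its members lie in distinct sites, so $\av{\xi_t}=bz+O(\delta z)$.

Put $\phi_t=\phi(m_t(\Omega))$. Fano's inequality gives $\av{\xi_t(1-\phi_t)}\le bz\,h(4\delta)$, whereas \eqref{eq:basic} gives $\av{\phi_t}+4w\sD(\Omega)\le bz+O(\eta z)$. Together they imply
\begin{equation}\label{eq:view}
\av{|\phi_t-\xi_t|}=O(z\sqrt\delta),\qquad\sD(\Omega)=O(z\sqrt\delta).
\end{equation}

Fix a value of $(U,\Omega)$ and a site $\sigma$, and identify $J$ with the corresponding terminals of $\sigma$. Let $\phi_{J}$ be one minus the posterior entropy of their parity. Let $D_\sigma$ be the sum of the posterior entropies of the signs of $\sigma$, minus their joint posterior entropy. The entropy of the parity is at most the sum of the entropies of its factors, and at least the entropy of any one factor given the other signs of the site. Hence
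\[
1-\sum_{t\in J}(1-\phi_t)\le\phi_J\le\min_{t\in J}\phi_t+D_\sigma ,
\]
and so
\[
\Big|\phi_J-\prod_{t\in J}\xi_t\Big|\le\sum_{t\in J}|\phi_t-\xi_t|+D_\sigma .
\]
The site probes in $\bar C$ have rate $zw$. When the cells of $J$ at site $i$ are all genuine, the count leading to \eqref{eq:touch} shows that the product has conditional mean $zw\chi_J(i)+O(z^2)$ given $(U,C)$. Averaging over the sites and using \eqref{eq:view}, we find
\[
\iota_J=zw\,E[\chi_J]+O(z\sqrt\delta).
\]
Every realization of the wiring satisfies $\sum_Jc_J\chi_J\le\val$. Therefore
\begin{equation}\label{eq:value}
\sum_Jc_J\iota_J\le zw\,\val+O(z\sqrt\delta).
\end{equation}

It remains to bound the other terms of \eqref{eq:master}. We have $f-zf'\ge-O(z^4)$. With $a=[bz-\sI(F_z)]^+$ we have $\sV(\Omega)\ge bz-a$, so \eqref{eq:triangle} gives
\[
\frac12\int_0^zg+\zeta^2z\big[(1-z^2)\sV(\Omega)-bz\big]\ge\frac{a^2}{4b}-\zeta^2za-O(z^4)\ge-O(\zeta\eta z^2).
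\]
Substituting these bounds and \eqref{eq:value} in \eqref{eq:master} yields
\[
\cost(U)\ge c_0-w\eta z^2\val-O(\eta z^2\sqrt\delta).
\]
Since $\sqrt\delta=\zeta^{1/16}$, the proof is complete.

\end{document}
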